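# A Short Proof of the Mistake Bound for Online Multitask Relative Similarity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Multi-Task Relative Similarity Learning (OMTRSL) fits several related similarity matrices to a stream of triplets. Hao et al. stated a mistake bound for it without proof. We derive the bound from one difference of squares, whose three terms are estimated directly from the definitions. The proof needs no reduction to a single task, no matrix inversion and no auxiliary lemma. The printed statement is false, and requires two corrections: the loss coefficient must be $2C$ rather than $C$, and the comparator must be measured from the initial matrices. We show that each correction is necessary. The same identity gives the bound for the active variant, and we determine exactly which smoothing parameters it allows.

## 1 Introduction

Relative similarity learning uses examples of the form "$\mathbf x$ resembles $\mathbf x^1$ more than $\mathbf x^2$". The OMTRSL algorithm [Hao *et al.*, 2017] solves $K$ such problems together, by spreading each Passive-Aggressive update over all tasks. It has a step cap $C$ and a sharing parameter $b$. For instances of norm at most $R$ and comparator matrices $M=(M^1,\dots,M^K)$ with mean $\bar M$, put

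$$\kappa=\max\Big(\frac{4(b+K)R^4}{(1+b)K},\frac1C\Big),\qquad \|M\|^2=\sum_k\|M^k\|_F^2+b\sum_k\|M^k-\bar M\|_F^2 .$$

Let $L(M)$ be the total hinge loss of $M$, and let $m_t$ indicate a mistake in round $t$. The main theorem of that paper, its Theorem 1, asserts

$$\sum_t m_t\le\kappa\big[\|M\|^2+CL(M)\big].\tag{1}$$

Its Theorem 2 concerns an active variant with smoothing parameter $\delta>0$, and asserts

$$\mathbb E\sum_t m_t\le\frac\kappa\delta\Big[\Big(\frac{\delta+1}2\Big)^2\|M\|^2+(\delta+1)CL(M)\Big].\tag{2}$$

Both proofs are omitted there, and **neither statement is true as printed**. In place of (1), we prove

$$\sum_t m_t\le\kappa\big[\|M-W_1\|^2+2CL(M)\big]$$

for every initialization $W_1$, with no added hypothesis. The constant 2 is optimal, and it agrees with (2) at $\delta=1$. The term $W_1$ cannot be dropped for the identity initialization of Hao et al. We also show that, with zero initialization, (2) is valid exactly when $\delta\ge\sqrt2-1$.

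Section 2 compares the argument with earlier ones. Section 3 recalls the algorithms and proves the bounds. Section 4 gives the counterexamples, on which the proofs do not depend, and Section 5 concludes.

## 2 Related Work

The analysis draws on two lines of research.

### 2.1 Online Multi-task Learning

The sharing weights and the norm $\|M\|$ come from the multi-task Perceptron [Cavallanti *et al.*, 2010], which builds on multi-task kernels [Evgeniou *et al.*, 2005]. These works reduce many tasks to one. Examples are embedded as compound vectors, comparators are measured by an interaction matrix $\mathbf A\otimes\mathbf I$, and examples are measured by its inverse. We keep their norm, and replace the reduction by taking the mean of one update.

### 2.2 Passive-Aggressive Learning

The single-task bound, with coefficient $2C$, is due to [Crammer *et al.*, 2006]. The update was applied to bilinear similarities in [Chechik *et al.*, 2010]. Other analyses of aggressive updates use convex duality [Shalev-Shwartz and Singer, 2006] or mirror descent [Orabona *et al.*, 2015].

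The shortest earlier route we know to the corrected theorem has three stages:

1. Make the reduction above, recovering $\mathbf A$ from the sharing weights and computing both norms.
2. Expand a squared distance to obtain an inequality between step-weighted losses and squared step lengths (Lemma 1 of Crammer et al.).
3. Absorb the squared step lengths into the learner's losses, and convert those losses into mistakes (their Theorem 4).

We use their potential and their lower bound on the step size, but we factor the change in potential. No squared step length then appears. This removes the dual norm, the intermediate loss inequality and the absorption step. The earlier route is already elementary, and our simplification consists in removing these steps. The factorization is a form of the classical three-point identity, and evaluating an example after the update is familiar from implicit online learning [Campolongo and Orabona, 2020].

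For active learning, the query rule and the rescaling of the comparator are from [Cesa-Bianchi *et al.*, 2006]. Single-task Passive-Aggressive versions were analyzed in [Hao *et al.*, 2015; Lu *et al.*, 2016]. Our comparison with a fixed step size in Theorem 2 follows the dual-ascent idea of Shalev-Shwartz and Singer.

## 3 Online Multi-Task Relative Similarity Learning

### 3.1 Problem Setting

Fix $C>0$ and $b\ge0$. Round $t\in[T]$ presents instances $\mathbf x_t,\mathbf x_t^1,\mathbf x_t^2\in\mathbb R^d$ of norm at most $R$, a task $k_t\in[K]$ and a label $y_t\in\{-1,+1\}$. Put $X_t=\mathbf x_t(\mathbf x_t^1-\mathbf x_t^2)^\top$, so that $\|X_t\|_F\le2R^2$. A tuple $V=(V^1,\dots,V^K)$ of $d\times d$ matrices has margin, loss and total loss

$$a_t(V)=y_t\langle X_t,V^{k_t}\rangle_F,\qquad \ell_t(V)=[1-a_t(V)]_+,\qquad L(V)=\sum_{t=1}^T\ell_t(V).$$

The norm of Section 1 belongs to the inner product

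$$\langle U,V\rangle=\sum_k\big\langle U^k+b(U^k-\bar U),\,V^k\big\rangle_F .$$

Indeed, the matrices $U^k-\bar U$ sum to zero, so in the $b$-term we may replace $V^k$ by $V^k-\bar V$.

### 3.2 The Method

OMTRSL maintains a tuple $W_t$, and its mistake indicator is $m_t=\mathbf 1[a_t(W_t)<0]$. Written out, its update is

$$W_{t+1}^k=W_t^k+\frac{\mathbf 1[k=k_t]+b/K}{1+b}\,\tau_ty_tX_t,\tag{3}$$

where

$$\tau_t=\min\Big(C,\frac{\ell_t(W_t)}{q_t}\Big),\qquad q_t=\frac{b+K}{(1+b)K}\|X_t\|_F^2\le\kappa .$$

If $X_t=0$, there is neither a mistake nor an update, and we set $\tau_t=0$. Hao et al. start every task at $\mathbf I_d$. We allow any $W_1$, which also covers the uncounted round $t=0$ in their pseudocode.

### 3.3 The Active Learning Extension

Let $p_t=\langle X_t,W_t^{k_t}\rangle_F$. OMTRSL-Active draws $Z_t\in\{0,1\}$, equal to 1 with probability $\delta/(\delta+|p_t|)$ given the past. If $Z_t=1$, it queries the label and updates as above. Otherwise $\tau_t=0$. The sequence of examples is fixed in advance, and mistakes are counted in all rounds.

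### 3.4 Theoretical Analysis

**Theorem 1** *For every sequence of examples as in Section 3.1, every initialization $W_1$ and every tuple $M$, OMTRSL satisfies*

$$\sum_{t=1}^Tm_t\le\kappa\big[\|M-W_1\|^2+2CL(M)\big].$$

*Proof.* By (3), the increment $\Delta=W_{t+1}-W_t$ has mean $\bar\Delta=\tau_ty_tX_t/K$. So $\Delta^k+b(\Delta^k-\bar\Delta)=\mathbf 1[k=k_t]\,\tau_ty_tX_t$, that is, $\langle\Delta,V\rangle=\tau_ta_t(V)$ for all $V$. Taking $V=2M-W_t-W_{t+1}$ gives the difference of squares

$$\|M-W_t\|^2-\|M-W_{t+1}\|^2=\tau_t\big[2a_t(M)-a_t(W_t)-a_t(W_{t+1})\big].\tag{4}$$

If $\tau_t>0$, then $a_t(W_t)<1$, and the definitions of $\ell_t$, $m_t$ and $\tau_t$ give, respectively,

$$a_t(M)\ge1-\ell_t(M),\qquad a_t(W_t)\le1-m_t,\qquad a_t(W_{t+1})=a_t(W_t)+\tau_tq_t\le1 .$$

Hence in every round (4) is at least

$$\tau_t\big[m_t-2\ell_t(M)\big]\ \ge\ m_t/\kappa-2C\ell_t(M),$$

because $\tau_t\le C$ always, and $\tau_t\ge\min(C,1/q_t)\ge1/\kappa$ on a mistake. Summed over $t$, the left side of (4) is at most $\|M-W_1\|^2$. ∎

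**Remark:** For $W_1=0$, the first term is exactly the one in (1). For the identity initialization it is $\sum_k\|M^k-\mathbf I_d\|_F^2+b\sum_k\|M^k-\bar M\|_F^2$. In both cases the factor $\kappa$ and the task-variance term are as printed, so the trade-off in $b$ is preserved.

**Theorem 2** *In the same setting, for all $\delta>0$ and $\beta\ge1$, OMTRSL-Active satisfies*

$$\mathbb E\sum_{t=1}^Tm_t\le\frac{\kappa}{\min(\beta,2\delta)}\Big[\Big\|\frac{\beta+1}2M-W_1\Big\|^2+(\beta+1)CL(M)\Big].$$

*In particular, (2) holds if $W_1=0$ and $\delta\ge\sqrt2-1$.*

*Proof.* Identity (4) holds for any step size. With $\frac{\beta+1}2M$ in place of $M$, its right side is at least

$$f(\tau_t)-(\beta+1)C\ell_t(M),\qquad\text{where } f(s)=s\big(\beta-1+2\ell_t(W_t)-sq_t\big).$$

Since $\tau_tq_t\le\ell_t(W_t)$, the function $f$ is nondecreasing on $[0,\tau_t]$, so $f(\tau_t)\ge0$. On a queried mistake, $\tau_t\ge1/\kappa$ and $\ell_t(W_t)=1+|p_t|$, so $f(\tau_t)\ge f(1/\kappa)\ge(\beta+2|p_t|)/\kappa$. The past determines $m_t$ and $p_t$, and therefore

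$$\mathbb E\big[f(\tau_t)\mid Z_1,\dots,Z_{t-1}\big]\ge\frac{m_t}\kappa\cdot\frac{\delta(\beta+2|p_t|)}{\delta+|p_t|}\ge\frac{m_t}{\kappa}\min(\beta,2\delta).$$

Taking expectations and summing over $t$ proves the bound.

To obtain (2) for $\delta\ge1$, take $\beta=\delta$. For $\sqrt2-1\le\delta\le1$, take $\beta=1$ and use

$$\max\Big(1,\frac1{2\delta}\Big)\le\frac{(\delta+1)^2}{4\delta},\qquad \max\Big(2,\frac1\delta\Big)\le\frac{\delta+1}\delta .\qquad∎$$

## 4 Counterexamples

We now show that each departure from the printed statements is needed.

### 4.1 Settings

All examples have $K=1$, so $b$ plays no role. A vector $g$ with $\|g\|^2\le4R^4$ stands for the triplet $\mathbf x=Re_1$, $\mathbf x^1=-\mathbf x^2=g/(2R)$ with label $+1$. Then $X=e_1g^\top$, and only the first row $w$ of the learner's matrix matters. The margin is $w\cdot g$, and an update adds

$$\min\big(C,\,[1-w\cdot g]_+/\|g\|^2\big)\,g$$

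to $w$. The comparator has first row $u$, and its other rows are zero unless stated otherwise. If a round $t=0$ is wanted, take $X_0=0$.

### 4.2 The Loss Coefficient

*The coefficient $2C$ cannot be replaced by $\gamma C$ for any constant $\gamma<2$. This holds for both the zero and the identity initialization, and with either $\|M\|^2$ or $\|M-W_1\|^2$ in the bound.*

Let $4R^4=C=1$, so that $\kappa=1$. Take $d=T=n+1$ and $0<\varepsilon<1/n$, and present

$$g_1=e_1,\qquad g_t=\sqrt{1-\varepsilon^2}\,e_t-\varepsilon e_1\quad(2\le t\le n+1).$$

Both initializations give $w_2=e_1$. By induction, for $t\ge2$ we have $w_t=g_1+\dots+g_{t-1}$, the margin is $-\varepsilon(1-(t-2)\varepsilon)<0$, and the step size is 1. So there are $n$ mistakes.

Take $u=(1,s,\dots,s)$ with $0<s<1$. Then $\|M\|^2=1+ns^2$. If the other rows are instead copied from $W_1$, then $\|M-W_1\|^2\le1+ns^2$. As $\varepsilon\to0$, the loss tends to $n(1-s)$. A bound with coefficient $\gamma C$ would thus imply

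$$n\le1+ns^2+\gamma n(1-s).$$

Letting $n\to\infty$ gives $\gamma\ge1+s$, and letting $s\to1$ gives $\gamma\ge2$. For instance, with $n=8$ and $s=1/2$, the printed bound (1) would give $8\le7$.

### 4.3 The Initialization

*With the identity initialization, (1) and (2) fail even for a comparator of zero loss.*

Let $4R^4=C=1$ and $d=T=2$, and take

$$g_1=(-3/5,\,4/5),\qquad g_2=(-1,0),\qquad u=(-1,\,1/2).$$

Then $u\cdot g_1=u\cdot g_2=1$, so $L(M)=0$, and $\|M\|^2=5/4$. The learner starts at $w_1=(1,0)$, with margin $-3/5$. It moves to $w_2=(2/5,4/5)$, with margin $-2/5$. If the active learner skips the first query, its second margin is $-1$. Both algorithms therefore always make two mistakes. However, the right side of (1) is $5/4$, as is that of (2) at $\delta=1$.

### 4.4 The Smoothing Parameter

*For every $0<\delta<\sqrt2-1$, (2) fails even with $W_1=0$.*

Let $d=2$, $n\ge2$ and $4R^4=1/C=\kappa=1+n^2$. Put $\theta=\pi/(2n)$ and $v_j=(\cos j\theta,\sin j\theta)$. Present the following vectors in order, each in a block of $N$ repetitions:

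$$g_j=(1,-\cot j\theta)\quad(1\le j\le n),\qquad g_{n+1}=(1,n).$$

They are admissible, since $\|g_j\|=1/\sin j\theta\le n$ for $j\le n$. The comparator $u=e_1$ has zero loss, so the right side of (2) is $(1+n^2)(1+\delta)^2/(4\delta)$.

Suppose block $j\le n$ starts with margin below 1. Finitely many queries move $w$ to its orthogonal projection onto the line $\{w:w\cdot g_j=1\}=u+\mathbb Rv_j$, where it stays. The query probabilities along the way are bounded away from zero, so the projection is completed with probability tending to 1 as $N\to\infty$. Initially $u-w=v_0$, and $v_{j-1}\cdot g_j=\sin\theta/\sin j\theta>0$. By induction, with probability tending to 1, each block $j\le n$ starts with margin below 1 and ends with $u-w=(\cos\theta)^jv_j$.

The last block then starts at margin $1-\lambda n$, where $\lambda=(\cos\theta)^n\to1$ as $n\to\infty$. Each query at a negative margin raises the margin by exactly 1. At margin $-s<0$, the waiting time for a query has mean $1+s/\delta$, and every round of the wait is a mistake. By monotone convergence,

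$$\liminf_{N\to\infty}\ \mathbb E\sum_tm_t\ \ge\ \frac1\delta\sum_{i\ge1}[\lambda n-i]_+=(1-o(1))\frac{n^2}{2\delta}\qquad(n\to\infty).$$

Since $(1+\delta)^2<2$, this exceeds the right side of (2) for large $n$.

## 5 Conclusion

The corrected mistake bound for OMTRSL follows from identity (4). This identity expresses the progress of a round through three margins: that of the comparator, and those of the learner before and after the update. It also yields the bound for the active variant. The counterexamples show that the coefficient $2C$, the dependence on the initialization and the threshold $\sqrt2-1$ are all forced by the algorithms themselves.

## References

[Campolongo and Orabona, 2020] Nicolò Campolongo and Francesco Orabona. Temporal variability in implicit online learning. In *NeurIPS*, 2020. arXiv:2006.07503.

[Cavallanti *et al.*, 2010] Giovanni Cavallanti, Nicolò Cesa-Bianchi, and Claudio Gentile. Linear algorithms for online multitask classification. *JMLR*, 11:2901–2934, 2010.

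[Cesa-Bianchi *et al.*, 2006] Nicolò Cesa-Bianchi, Claudio Gentile, and Luca Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7:1205–1230, 2006.

[Chechik *et al.*, 2010] Gal Chechik, Varun Sharma, Uri Shalit, and Samy Bengio. Large scale online learning of image similarity through ranking. *JMLR*, 11:1109–1135, 2010.

[Crammer *et al.*, 2006] Koby Crammer, Ofer Dekel, Joseph Keshet, Shai Shalev-Shwartz, and Yoram Singer. Online passive-aggressive algorithms. *JMLR*, 7:551–585, 2006.

[Evgeniou *et al.*, 2005] Theodoros Evgeniou, Charles A. Micchelli, and Massimiliano Pontil. Learning multiple tasks with kernel methods. *JMLR*, 6:615–637, 2005.

[Hao *et al.*, 2015] Shuji Hao, Peilin Zhao, Steven C. H. Hoi, and Chunyan Miao. Learning relative similarity from data streams: Active online learning approaches. In *CIKM*, pages 1181–1190, 2015.

[Hao *et al.*, 2017] Shuji Hao, Peilin Zhao, Yong Liu, Steven C. H. Hoi, and Chunyan Miao. Online multitask relative similarity learning. In *IJCAI*, pages 1823–1829, 2017.

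[Lu *et al.*, 2016] Jing Lu, Peilin Zhao, and Steven C. H. Hoi. Online passive-aggressive active learning. *Machine Learning*, 103:141–183, 2016.

[Orabona *et al.*, 2015] Francesco Orabona, Koby Crammer, and Nicolò Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99:411–435, 2015. arXiv:1304.2994.

[Shalev-Shwartz and Singer, 2006] Shai Shalev-Shwartz and Yoram Singer. Online learning meets optimization in the dual. In *COLT*, 2006.
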